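# Aging in the Binned Generalized CuSum Test: A Sharp Transition in the Detection Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binned generalized CuSum (BG-CuSum) test estimates an unknown post-change distribution from the observations made since its statistic last returned to zero. The dependence of its detection delay on the time of the change is studied. The pre-change distribution is assumed continuous, the number $N\ge2$ of bins and the regularization constant are fixed, and the post-change bin probabilities are positive and not all equal. It is shown that, as the average run length $\gamma$ grows, the delay has a sharp transition at the time $\nu^*=(N-1)\gamma\log^2\gamma/16$. For a change before $(1-\epsilon)\nu^*$, the mean delay given no false alarm is $(\log\gamma+\frac{N-1}{2}\log\log\gamma)/I+O(1)$, where $I$ is the Kullback-Leibler divergence of the binned distributions. For a change at a time $\nu\ge(1+\epsilon)\nu^*$, it is $\sqrt\nu$ up to logarithmic factors. Lorden's and Pollak's worst-case delays are both infinite at every sufficiently large threshold. The cause is a log-normal tail of the false alarm time, whose exponent is determined exactly. Limiting the age of the estimate makes the short delay an upper bound at all change times, and the largest limit that does so is again $\nu^*$ to first order.

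## I. Introduction

In quickest change detection (QCD), the distribution of a sequence of observations changes at an unknown time $\nu$. The observer must raise an alarm soon after $\nu$, and only rarely before it. When both distributions are known, Page's CuSum test [1] stores a single number and is exactly optimal under Lorden's criterion [2], [3]. Its worst change point is the first one, because earlier observations can only leave the statistic at or above its starting value.

For an unknown post-change distribution, Lau, Tay and Veeravalli [4] proposed the BG-CuSum test. It sorts the observations into $N$ bins, estimates the post-change distribution by a regularized histogram, and discards the histogram whenever the statistic returns to zero. They argued by analogy with CuSum that the worst change point is again the first one, and left the asymptotic analysis of the delay open. However, the test stores a histogram as well as a statistic, and a histogram built from many observations is slow to move.

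In this paper, we ask whether the test ages: how long can it run without a false alarm and still respond like a new one? We find that it ages abruptly, at a time that we determine to first order.

### A. Related Works

Lorden and Pollak [6] restarted an estimator at the zeros of a CuSum statistic and obtained a second-order optimal test for one-parameter exponential families. Wu [7] considered multiparameter families, and Li [8] applied the idea to categorized data. Tests that estimate from sliding windows are first-order optimal under Lorden's criterion [9], [10]. Halme, Poor and Koivunen [10] note that a Lorden bound for restarted estimators is hard to obtain, since the pre-change data may leave the estimator in an unfavorable state. Slow response from an unfavorable state is called inertia in the control chart literature [11]. We show that, for BG-CuSum, conditioning on a long quiet run produces such states with probability bounded away from zero. They therefore also affect Pollak's delay [5], which averages over the past.

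The closest probabilistic work concerns sequential tests whose sample size is not exponentially bounded [12]. Lai and Wijsman [13] bounded the exit time from an interval of a smooth function of a random walk with a deterministic penalty. For a logarithmic penalty their bounds have the scale $\exp(-\Theta(\log^2k))$, so the scale in our Proposition 1 is theirs. To locate the transition we need the constant in the exponent, uniformly in the threshold, and we know of no earlier source for it.

Our use of sine test functions is classical in the theory of small deviations (see [14]). The competition in Theorem 1 between many ordinary cycles and one long cycle resembles the transition from heavy traffic to heavy tails in queues [15]. Lemma A.1 is the familiar expansion of a Dirichlet mixture (see [16]).

### B. Our Contributions

We consider a continuous pre-change distribution, a fixed number of bins, positive post-change bin probabilities and sufficiently large thresholds. Our contributions are as follows.

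1. We find the logarithmic asymptotics of the tail of the false alarm time. The tail is exponential at first and log-normal afterwards.
2. We show that the conditional delay has a sharp transition at $\nu^*$. Before it, we determine the delay up to an additive constant. After it, we determine the delay up to a logarithmic factor, and up to a constant factor when $\nu$ is polynomial in $\gamma$.
3. We deduce that the worst-case delay is infinite. This settles the open problem of [4] in this setting, and shows that the first change point is not the worst.
4. We show that a limit on the age of the histogram repairs Pollak's delay, and we determine how large the limit may be.

Section II defines the test. Section III treats the false alarm time and Section IV the delay. Section V concludes, and the appendices contain the proofs.

*Notations:* $\mathbb P_\nu$ and $\mathbb E_\nu$ refer to a change at time $\nu$, and $\nu=\infty$ means no change. Logarithms are natural, and $|\cdot|$ is the Euclidean norm. The positive constants $c,C$ may change from line to line. They depend only on $N$, $R$ and $g$, defined below, unless further dependence is indicated.

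## II. Problem Formulation

For a continuous pre-change distribution, the $N$ bins of [4] are equiprobable. We identify each observation with its bin. Thus $X_1,X_2,\dots$ are independent with values in $\{1,\dots,N\}$. They have the uniform distribution $f$ for $t<\nu$ and the distribution $g$ for $t\ge\nu$.

**Assumption 1.** The number of bins $N\ge2$ and the regularization constant $R>0$ are fixed, $g\ne f$, and $g(x)>0$ for every $x$.

We write $d=N-1$ and $I=D(g\|f)$. For a string $x_1,x_2,\dots$, let $Y_k(x)$ be the number of occurrences of $x$ among the first $k$ symbols, and put
$$
\hat g_k(x)=\frac{Y_k(x)+R}{k+NR},\qquad W_0=0,\qquad W_{k+1}=W_k+\log\big(N\hat g_k(x_{k+1})\big).
$$
Note that $W_1=0$. The following is the recursion of [4, Theorem 1], arranged in cycles.

**Definition 1.** Fix a threshold $b>0$. A *cycle* computes $W_k$ from fresh observations until the time
$$
\zeta=\inf\{k\ge2: W_k\notin(0,b)\}.
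$$
If $W_\zeta\le0$, the test *restarts*: a new cycle begins with the next observation. If $W_\zeta\ge b$, the test raises an alarm. The time of the first alarm is $\tau$.

A string of length $k$ is *alive* if $\zeta>k$ for it. On $\{\tau>n\}$, the *state* at time $n$ is the string observed so far in the current cycle. The *age* $A_n$ is its length, which is $0$ just after a restart.

The average run length is $\gamma=\mathbb E_\infty\tau$, and the conditional average detection delay is
$$
\mathrm{CADD}_\nu=\mathbb E_\nu[\tau-\nu+1\mid\tau\ge\nu].
$$
Pollak's worst-case delay is $\sup_\nu\mathrm{CADD}_\nu$. Lorden's delay WADD also takes the essential supremum over the pre-change observations, so it is at least as large. We put
$$
\kappa_b=\frac d{16}\Big(1+\frac{4\pi^2}{b^2}\Big),\qquad \nu^*=\frac d{16}\,\gamma\log^2\gamma,\qquad \Delta_b=\frac{b+\frac d2\log b}{I}.
$$
Throughout, $b\ge b_0$, where $b_0\ge8$ depends only on $N$ and $R$ and is fixed in Lemma A.3.

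## III. The Time to False Alarm

The results of this section are proved in Appendix A. Let $\bar F(k)=\mathbb P_\infty(\zeta>k)$.

### A. The length of a cycle

**Proposition 1.** As $k\to\infty$, uniformly in $b\ge b_0$,
$$
\log\bar F(k)=-(1+o(1))\,\kappa_b\log^2k .
$$

The constant has an informal explanation. To keep $W_k$ bounded, the histogram must approach $f$ at just the rate that gives the next increment a variance of about $d\log k/k$. The statistic then resembles a Brownian motion with drift $-1/2$, run for a time $\frac d2\log^2k$. Such a motion survives in $(0,b)$ with exponential decay rate $\frac18+\frac{\pi^2}{2b^2}$.

### B. The run length

The lower bound in the next statement is from [4].

**Proposition 2.** We have $e^b\le\gamma\le Ce^b$.

A long run without an alarm can consist of many ordinary cycles or of one long cycle. The more likely of the two determines the tail.

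**Theorem 1.** As $n/\gamma\to\infty$, uniformly in $b\ge b_0$,
$$
-\log\mathbb P_\infty(\tau>n)=(1+o(1))\min\Big\{\frac n\gamma,\ \kappa_b\log^2n\Big\}.
$$

In particular, for fixed $b$, the false alarm time has all moments but no exponential moment. For large $b$, the two terms in the minimum cross at $n=(1+o(1))\nu^*$.

## IV. The Detection Delay

The results of this section are proved in Appendix B. In each of them $\epsilon\in(0,1)$ is fixed, and "large" may depend on $\epsilon$, $N$, $R$ and $g$.

### A. The age at the change point

**Proposition 3.**

(a) For all large $b$, all $n$, and $1\le a\le(1-\epsilon)\nu^*$,
$$
\mathbb P_\infty(A_n=a\mid\tau>n)\le C_\epsilon\exp\Big(-\frac{\epsilon d}{32}\log^2a\Big).
$$

(b) There is $n_0$ such that, for all $b\ge b_0$ and $n\ge\max\{n_0,(1+\epsilon)\nu^*\}$,
$$
\mathbb P_\infty(A_n\ge\lfloor n/2\rfloor\mid\tau>n)\ge c .
$$

### B. The delay from a given state

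Start the test in an alive state $s$ of length $a$, and give it i.i.d. observations from $g$. Let $T$ be the number of further observations up to the alarm, and let $\mathcal D(s)=\mathbb ET$.

**Proposition 4.** We have $-C(1+a)^2\le\mathcal D(s)-\Delta_b\le C(1+a)$.

**Proposition 5.** Let $n$ be large and $b\le\log n$.

(a) If $a\le n$, then $\mathcal D(s)\le C\sqrt{n\log n}$.

(b) If $\lfloor n/2\rfloor\le a\le n$, then some relabeling of the bins turns $s$ into a state from which $T> c\,b\sqrt{n/\log n}$ with probability at least $c$.

### C. The transition

We can now state the main result.

**Theorem 2.** Suppose Assumption 1 holds.

(a) For all large $b$ and all $\nu\le(1-\epsilon)\nu^*$,
$$
\Big|\mathrm{CADD}_\nu-\frac{\log\gamma+\frac d2\log\log\gamma}{I}\Big|\le C_\epsilon .
$$

(b) There is $\nu_0$ such that, for all $b\ge b_0$ and $\nu\ge\max\{\nu_0,(1+\epsilon)\nu^*\}$,
$$
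c\,b\sqrt{\frac{\nu}{\log\nu}}\le\mathrm{CADD}_\nu\le C\sqrt{\nu\log\nu}.
$$

Consequently, $\mathrm{WADD}=\sup_\nu\mathrm{CADD}_\nu=\infty$ for every $b\ge b_0$.

The bounds in (b) have the same order when $\log\nu=O(b)$. Thus, between $(1-\epsilon)\nu^*$ and $(1+\epsilon)\nu^*$, the delay rises from order $\log\gamma$ to order $\gamma^{1/2}\log^{3/2}\gamma$.

Part (b) conditions on a rare event. By Theorem 1, the test reaches time $\nu^*$ with probability $\exp(-(1+o(1))\frac d{16}\log^2\gamma)$ as $b\to\infty$. If the test is instead restarted after each false alarm, its age at any time equals $a$ with probability at most $\bar F(a)$. By Propositions 1 and 4, the mean time from the change to the next alarm is then $\Delta_b+O(1)$, uniformly in $\nu$.

### D. Limiting the age

Let $\tau_K$ be the test that also restarts whenever the age reaches $K$. The quantities $\gamma$ and $\nu^*$ still refer to the original test.

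**Theorem 3.** We have $\mathbb E_\infty\tau_K\ge e^b$. For all large $b$, the following hold.

(a) If $b^2\le K\le(1-\epsilon)\nu^*$, then $\sup_\nu\mathrm{CADD}_\nu(\tau_K)\le\Delta_b+C_\epsilon$.

(b) If $K\ge(1+\epsilon)\nu^*$, then $\sup_\nu\mathrm{CADD}_\nu(\tau_K)\ge c\,\gamma^{1/2}\log^{3/2}\gamma$.

The repair needs no additional counter, since the test already stores its age. The leading term $b/I$ in (a) cannot be improved by any test of the binned data with average run length at least $e^b$ [17].

## V. Conclusion

We have shown that the BG-CuSum test responds like a new test, up to a bounded additive error, until time $(1-\epsilon)\nu^*$. From time $(1+\epsilon)\nu^*$ on, its conditional delay is $\sqrt\nu$ up to logarithmic factors. Both regimes follow from the log-normal tail of a single cycle.

Our results are asymptotic, and we have not estimated $b_0$ or the other constants. We have not treated pre-change distributions with atoms or a growing number of bins. Theorem 3(a) concerns Pollak's delay only. The width of the transition, and the exact logarithmic factor in Theorem 2(b) when $\log\nu\gg b$, remain open.

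## Appendix A: Proofs of Results in Section III

In this appendix $\mathbb P=\mathbb P_\infty$, and $\mathcal F_k$ is generated by the first $k$ observations of a cycle. We write
$$
m=k+NR,\qquad \delta_k(x)=N\hat g_k(x)-1,\qquad v_k=\frac1N\sum_x\delta_k(x)^2 .
$$
Since $\delta_k$ sums to zero, both $\max_x\delta_k(x)$ and $-\min_x\delta_k(x)$ lie between $c\sqrt{v_k}$ and $C\sqrt{v_k}$.

The next increment of $W$ is $\log(1+\delta_k(X_{k+1}))\le\log N$. Hence $e^{W_k}$ is a martingale, and its next increment has conditional variance $e^{2W_k}v_k$. If $v_k$ is small and $h$ has three bounded derivatives near $W_k$, Taylor's formula gives
$$
\mathbb E[h(W_{k+1})\mid\mathcal F_k]=h(W_k)+\frac{v_k}2(h''-h')(W_k)+O(v_k^{3/2}).\tag{1}
$$

We begin with three deterministic lemmas.

**Lemma A.1.** Uniformly over all strings,
$$
W_k=mD(\hat g_k\|f)-\frac d2\log m+\Pi_k+O(1),
$$
where $\Pi_k=-\frac12\sum_x\log(N\hat g_k(x))$ satisfies $0\le\Pi_k\le\frac N2\log\frac m{NR}$.

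*Proof.* We have
$$
e^{W_k}=N^k\,\frac{\Gamma(NR)}{\Gamma(m)}\prod_x\frac{\Gamma(m\hat g_k(x))}{\Gamma(R)} .
$$
Apply $\log\Gamma(z)=(z-\frac12)\log z-z+O(1)$, which holds uniformly for $z\ge R$. The bounds on $\Pi_k$ follow from the arithmetic-geometric mean inequality and from $\hat g_k\ge R/m$. ∎

**Lemma A.2.** If $k\ge2$ and $W_k\ge0$, then
$$
v_k\le C\,\frac{W_k+\log k}{k}.\tag{2}
$$
As $k\to\infty$, uniformly over such strings,
$$
v_k\ge(1-o(1))\frac{d\log k}k .\tag{3}
$$
For fixed $B$, we have $v_k=(1+o(1))\,d\log k/k$ uniformly over strings with $0\le W_k\le B$.

*Proof.* Pinsker's inequality gives $D(\hat g_k\|f)\ge cv_k$, so (2) follows from Lemma A.1. If $v_k>k^{-1/2}$, then (3) is trivial. If $v_k\le k^{-1/2}$, then $\Pi_k=O(1)$ and $D(\hat g_k\|f)=(1+o(1))v_k/2$. Lemma A.1 then gives
$$
kv_k=(1+o(1))(2W_k+d\log k).
$$
This proves (3). By (2), this case applies for large $k$ whenever $W_k\le B$, which proves the last claim. ∎

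**Lemma A.3.** Let $w_2=\log\frac{N(1+R)}{1+NR}>0$. There is $b_0\ge8$ such that, for every $w\ge b_0$, some infinite string satisfies $w_2\le W_k\le3w/4$ for all $k\ge2$.

*Proof.* Suppose $k\ge2$, $w\ge1$ and $0\le W_k\le w$. If $v_k\le1/(4N)$, then $N\hat g_k\ge1/2$. Otherwise (2) gives $k\le Cw$, so $N\hat g_k\ge NR/m\ge c/w$. We can therefore choose $b_0$ so that, for $w\ge b_0$, every increment from such a state has absolute value at most $w/4$, and $\log N\le w/4$.

Start with two equal symbols, so that $W_2=w_2\le w/4$. Append a most frequent symbol when $W_k\le w/2$, and a least frequent symbol otherwise. The increment is nonnegative in the first case and nonpositive in the second. The bounds follow by induction. ∎

### A. Proof of Proposition 1

Fix $B>b_0$ and $0<\eta<\min\{1,w_2\}$. In this proof the constants, and a large integer $k_0$, may depend on $B$ and $\eta$. Put $\lambda_w=\frac18+\frac{\pi^2}{2w^2}$, so that $\kappa_w=d\lambda_w/2$. For every $\alpha$, the function $h(y)=e^{y/2}\sin(\pi(y-\alpha)/w)$ satisfies $\frac12(h''-h')=-\lambda_wh$. We also use $\sum_{i\le k}(\log i)/i\sim\frac12\log^2k$.

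*Upper bound for $b>B$.* We have
$$
\mathbb E[e^{(W_{k+1}-W_k)/2}\mid\mathcal F_k]=1-\frac1{2N}\sum_x\Big(\sqrt{1+\delta_k(x)}-1\Big)^2 .
$$
The subtracted term is at least $cv_k$, and it equals $v_k/8+O(v_k^{3/2})$. By (3), it is at least $(1-\eta)d\log k/(8k)$ on $\{\zeta>k\}$ for $k\ge k_0$. Iterating, and using $\mathbb Ee^{W_{k_0}/2}\le1$, we obtain
$$
\bar F(k)\le\mathbb E[e^{W_k/2};\zeta>k]\le\exp\Big(-(1-\eta-o(1))\frac d{16}\log^2k\Big).
$$

*Upper bound for $b\le B$.* Take $h(y)=e^{y/2}\sin\frac{\pi(y+\eta)}{b+2\eta}$. It lies between two positive constants on $[-\eta/2,b+\eta/2]$. On $\{\zeta>k\}$ with $k\ge k_0$, the next increment is smaller than $\eta/2$ in absolute value. By (1) and Lemma A.2,
$$
\mathbb E[h(W_{k+1});\zeta>k+1]\le\Big(1-(1-\eta)\lambda_{b+2\eta}\frac{d\log k}k\Big)\mathbb E[h(W_k);\zeta>k].
$$
Hence $\log\bar F(k)\le-(1-\eta-o(1))\kappa_{b+2\eta}\log^2k$.

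*Lower bound.* Let $w=\min\{b,B\}$, and let $\zeta_w\le\zeta$ be the length of a cycle with threshold $w$. Take $h(y)=e^{y/2}\sin\frac{\pi(y-\eta)}{w-2\eta}$ and $\lambda=\lambda_{w-2\eta}$. There is $\beta=\beta(B,\eta)>0$ such that $h+\beta<0$ on $[-\eta/2,0]\cup[w,w+\eta/2]$. Put $\psi=(h+\beta)^+\mathbf 1_{(0,w)}$.

On $\{\zeta_w>k\}$ with $k\ge k_0$, we have $\psi(W_{k+1})\ge h(W_{k+1})+\beta$. By (1),
$$
\mathbb E[\psi(W_{k+1})\mid\mathcal F_k]\ge(1-\lambda v_k)(h(W_k)+\beta)+\lambda\beta v_k-Cv_k^{3/2}.
$$
The last two terms have a nonnegative sum when $k_0$ is large, and the left side is nonnegative. The left side is therefore at least $(1-\lambda v_k)\psi(W_k)$.

Lemma A.3 gives $\mathbb E[\psi(W_{k_0});\zeta_w>k_0]\ge\beta N^{-k_0}$. Since $\psi$ is bounded, iteration and Lemma A.2 give
$$
\log\bar F(k)\ge-(1+o(1))\kappa_{w-2\eta}\log^2k .
$$

All three estimates are uniform in $b$ over their ranges. Letting $\eta\to0$ and $B\to\infty$ completes the proof. ∎

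### B. Proof of Proposition 2

Put $\mu=\mathbb E\zeta$ and $p=\mathbb P(W_\zeta\ge b)$. By Proposition 1, $2\le\mu\le C$ and $\mathbb E\zeta^2\le C$. Wald's identity gives $\gamma=\mu/p$.

The martingale $e^{W_{k\wedge\zeta}}$ is bounded by $Ne^b$, so $\mathbb Ee^{W_\zeta}=1$ and $p\le e^{-b}$. With probability $d/N$ the first two observations differ, and then $e^{W_\zeta}=NR/(1+NR)$. Hence
$$
1\le Ne^bp+1-\frac d{N(1+NR)},
$$
which gives $p\ge ce^{-b}$. ∎

### C. Proof of Theorem 1

We need two lemmas.

**Lemma A.4.** Let $\eta\in(0,1)$. For all large $b$ and all $a\ge0$, we have $\mathbb P(\tau>a)\ge c_\eta e^{-(1+\eta)a/\gamma}$.

*Proof.* Condition on the first $J$ cycles ending in restarts. Their lengths are then i.i.d., with variance at most $C$. Their mean is at least $\mu-(p\,\mathbb E\zeta^2)^{1/2}$, which exceeds $(1-\eta/4)\mu$ for large $b$.

Take $J=\lceil(1+\eta/2)a/\mu\rceil+J_0$. The total length has mean at least $(1+\eta/8)a+J_0$. If $J_0=J_0(\eta)$ is large, Chebyshev's inequality shows that it exceeds $a$ with probability at least $1/2$. Thus $\mathbb P(\tau>a)\ge\frac12(1-p)^J$. The claim follows because $p/\mu=1/\gamma$ and $p\to0$ as $b\to\infty$. ∎

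Given $n$, put $\ell=\lfloor n/2\rfloor$ and
$$
G(r)=\mathbb P(\tau>r,\ A_t<\ell\text{ for all }t\le r).
$$

**Lemma A.5.** Let $\eta\in(0,1)$. If $n\ge n_0(\eta)$ and
$$
0<\theta\le\min\Big\{\frac{1-\eta}\gamma,\ \frac32\kappa_b\frac{\log^2n}n\Big\},
$$
then $G(r)\le Ce^{-\theta r}$ for all $r\ge0$.

*Proof.* The function $\log^2a/a$ decreases for $a\ge8$. For large $n$, this gives $\theta a\le\frac45\kappa_b\log^2a$ whenever $8\le a\le\ell$. By Proposition 1,
$$
\sum_{a<\ell}e^{\theta a}\bar F(a)\le C,\qquad \mathbb E[\zeta^2e^{\theta\zeta};\zeta\le\ell]\le C .
$$
Using $e^y\le1+y+y^2e^y/2$ for $y\ge0$, we get
$$
\mathbb E[e^{\theta\zeta};\ \zeta\le\ell,\ W_\zeta\le0]\le1-p+\theta\mu+C\theta^2\le1 .
$$
The last inequality holds because $\theta\mu\le(1-\eta)p$ and $\theta\to0$ as $n\to\infty$.

Let $u_0(k)$ be the probability of a restart at time $k$ with no earlier alarm and no cycle longer than $\ell$, with $u_0(0)=1$. By the last display, $e^{\theta k}u_0(k)$ is the renewal sequence of a subprobability distribution on the positive integers. It is therefore at most $1$. Hence
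$$
G(r)=\sum_{a<\ell,\ a\le r}u_0(r-a)\bar F(a)\le Ce^{-\theta r}.\qquad∎
$$

We now prove the theorem. A union bound over the starting time of a cycle that reaches age $\ell$ gives
$$
\mathbb P(\tau>n)\le G(n)+n\bar F(\ell).
$$
Lemma A.5 with the largest permitted $\theta$, together with Proposition 1, gives the required upper bound on $\mathbb P(\tau>n)$, since $\eta$ is arbitrary.

For the lower bound, $\mathbb P(\tau>n)\ge\bar F(n)$ always holds. When $b$ is large enough for Lemma A.4, that lemma supplies the other term of the minimum. For the remaining $b$, $\gamma$ is bounded, so the minimum equals $\kappa_b\log^2n$ for large $n$. ∎

## Appendix B: Proofs of Results in Section IV

### A. Proof of Proposition 3

Here $\mathbb P=\mathbb P_\infty$. Let $u(k)=\mathbb P(\tau>k,A_k=0)$, so that
$$
\mathbb P(\tau>n,A_n=a)=u(n-a)\bar F(a).
$$

*Part (a).* For $a\le n$ we have $\mathbb P(\tau>n)\ge u(n-a)\mathbb P(\tau>a)$. Therefore
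$$
\mathbb P(A_n=a\mid\tau>n)\le\frac{\bar F(a)}{\mathbb P(\tau>a)}.\tag{4}
$$
For large $b$ we have $(1-\epsilon)\nu^*\ge\gamma$. Since $a/\log^2a$ increases for $a\ge8$, it follows that
$$
\frac a\gamma\le(1-\epsilon)\frac d{16}\log^2a\qquad\text{for }8\le a\le(1-\epsilon)\nu^* .
$$
Proposition 1 gives $\bar F(a)\le C_\epsilon\exp(-(1-\frac\epsilon4)\frac d{16}\log^2a)$. Insert this bound and Lemma A.4, with $\eta=\epsilon/4$, into (4). This proves (a).

For part (b), we need to know that an old cycle is unlikely to end quickly.

**Lemma B.1.** If $j$ is large, $b\le2\log j$ and $l\ge j$, then
$$
\bar F(l)\ge c\,\bar F(j)\exp\Big(-C(l-j)\frac{\log j}j\Big).
$$

*Proof.* Put $\sigma_k=\sqrt{\log k/k}$. By Lemma A.2, $c\sigma_k^2\le v_k\le C\sigma_k^2$ for alive strings of length $k\ge j/2$. Only such lengths occur below.

Choose a function $\phi$ that vanishes outside $(0,b)$ and has the following properties:

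- $\phi(y)=e^y-1$ on $[0,1]$, and $\phi(y)=1-e^{y-b}$ on $[b-1,b]$;
- $\phi\ge1/3$ on $[\frac12,b-\frac12]$;
- $\phi$ is twice continuously differentiable on $[0,b]$, with $\phi,\phi',\phi''$ bounded uniformly in $b$.

Put $\Phi_k=\mathbb E[\phi(W_k);\zeta>k]$. We first claim that
$$
\Phi_{k+1}\ge(1-C\sigma_k^2)\Phi_k,\qquad \Phi_{k+1}\ge c\,\sigma_k\bar F(k).\tag{5}
$$
If $0<W_k<\frac12$, then $\phi(W_{k+1})\ge e^{W_{k+1}}-1$, whose conditional mean is $\phi(W_k)$. The same argument works near $b$. In between, Taylor's formula shows that the conditional mean loses at most $Cv_k\le3Cv_k\phi(W_k)$. This proves the first inequality. For the second, at least one of the $N$ symbols moves $W$ away from the nearer boundary by at least $c\sigma_k$.

Now let $r=\lfloor j/\log j\rfloor$ and $k=j-r$. We next claim that, on $\{\zeta>k\}$,
$$
\mathbb P(\zeta>j\mid\mathcal F_k)\le C(\phi(W_k)+\sigma_k).\tag{6}
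$$
This is trivial if $W_k\in[\frac12,b-\frac12]$. Suppose $W_k<\frac12$. Let $\rho$ be the first $t\ge k$ at which $W_t\notin(0,\frac12)$ or $t=j$. For a suitable constant $C_1$, the martingale
$$
M_t=e^{W_t}-1+C_1\sigma_k,\qquad k\le t\le\rho,
$$
takes values in $[0,1]$. Its increments before $\rho$ have conditional variance at least $c/r$. Hence
$$
\frac cr\,\mathbb E[\rho-k\mid\mathcal F_k]\le\mathbb E[M_\rho^2\mid\mathcal F_k]\le\mathbb E[M_\rho\mid\mathcal F_k]=M_k .
$$
If $\zeta>j$, then either $\rho-k=r$ or $M_\rho\ge1/3$. By Markov's inequality, each event has conditional probability at most $CM_k$. Near $b$, the same argument applies to $M_t=1-e^{W_t-b}+C_1\sigma_k$. This proves (6).

From (5), (6) and $r\sigma_k^2\le C$, we obtain
$$
\bar F(j)\le C(\Phi_k+\sigma_k\bar F(k))\le C\Phi_{k+1}\le C\Phi_j .
$$
Finally, $\bar F(l)\ge c\Phi_l\ge c\Phi_j\exp(-C(l-j)\sigma_j^2)$ by (5). ∎

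*Part (b).* Since $b\ge8$, we have $n\ge\nu^*\ge\gamma\ge e^b$. If $n_0$ is large enough, then also
$$
n/\gamma\ge(1+\epsilon/2)\,\kappa_b\log^2n .
$$
For large $b$, this follows from the monotonicity of $n/\log^2n$ and from $\kappa_b\to d/16$. For bounded $b$, it follows because $\gamma$ is bounded.

We may therefore apply Lemma A.5 with $\theta=(1+\epsilon/4)\kappa_b\log^2n/n$. Put
$$
U=\mathbb P(\tau>n,A_n\ge\ell)=\sum_{l=\ell}^nu(n-l)\bar F(l).
$$
By Proposition 1, $G(n)\le Ce^{-\theta n}\le C\bar F(n)\le CU$.

On the rest of the event $\{\tau>n\}$, some cycle reached age $\ell$, and the last such cycle has already ended. Decomposing by its start and its length, this part has probability at most
$$
\sum_{l=\ell+1}^nu(n-l)\sum_{j=\ell+1}^l\mathbb P(\zeta=j)\,G(l-j).\tag{7}
$$
Group the inner terms by $i=\lfloor\theta(l-j)\rfloor$. In group $i$ we have $G(l-j)\le Ce^{-i}$ and
$$
j>j_i:=\max\{\ell,\lfloor l-(i+1)/\theta\rfloor\}.
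$$
Since $\theta\ge c\log^2n/n$, Lemma B.1 gives $\bar F(j_i)\le C\bar F(l)e^{(i+1)/2}$ for large $n$. The inner sum in (7) is thus at most $C\bar F(l)$, and (7) is at most $CU$. Altogether, $\mathbb P(\tau>n)\le CU$. ∎

### B. Proof of Proposition 4

For a string of length $k$, put $L_k=\sum_{i\le k}\log(Ng(x_i))$ and $Z_k=Y_k-kg$. We first show that
$$
-C\le W_k-L_k+\frac d2\log m\le C+C\frac{|Z_k|^2}m .\tag{8}
$$
We have $mD(\hat g_k\|f)=L_k+mD(\hat g_k\|g)+O(1)$, so Lemma A.1 gives the lower bound. For the upper bound, note that
$$
mD(\hat g_k\|g)\le Cm|\hat g_k-g|^2\le C+C|Z_k|^2/m .
$$
If $\hat g_k\ge g/2$ in every bin, then $\Pi_k\le C$. Otherwise $|\hat g_k-g|\ge c$, so $\Pi_k\le Cm\le Cm|\hat g_k-g|^2$. This proves (8).

By (8) and Hoeffding's inequality, the length of each cycle has an exponential tail under $g$.

Next, a fresh cycle raises an alarm with probability at least $c$, uniformly in $b$. To see this, choose $x$ and $q$ with $1/N<q<g(x)$. Consider the event that the first $k_1$ observations equal $x$ and that, for every $r$, at least $qr$ of the next $r$ do. It has positive probability, because a random walk with positive drift can stay nonnegative forever. On this event $W_k>0$ for $2\le k\le k_1$. For $k>k_1$, Lemma A.1 gives $W_k\ge cm-\frac d2\log m-C$, which is positive if the constant $k_1$ is large. The cycle therefore cannot end in a restart. In particular, $\mathbb ET<\infty$.

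Let $V$ be the number of new observations that fall in cycles ending in restarts. Suppose the current cycle restarts after $r$ new observations. By (8), the sum of $\log(Ng(X_i))$ over those observations is at most $Ca+C\log(2+r)$. By Hoeffding's inequality, this has probability at most $e^{-cr}$ for $r\ge C(1+a)$. The same bound holds for a fresh cycle with $a=0$, and the number of fresh cycles has a geometric tail. Minkowski's inequality therefore gives
$$
\mathbb EV^2\le C(1+a)^2 .
$$

Let $k$ be the full length of the cycle that raises the alarm, and let $W_k,L_k,Z_k,m$ refer to that cycle. Let $L$ and $Z$ be the corresponding sums over all $T$ new observations. Then
$$
|L_k-L|+|Z_k-Z|\le C(V+a),\qquad b\le W_k\le b+\log N,\qquad \frac b{\log N}\le k\le T+a .
$$
Wald's identities give $\mathbb EL=I\,\mathbb ET$ and $\mathbb E|Z|^2\le\mathbb ET$.

The lower bound in (8) and Jensen's inequality yield
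$$
I\,\mathbb ET\le b+\frac d2\log(\mathbb ET+a+NR)+C(1+a).
$$
This first gives $\mathbb ET\le C(b+a)$. Substituting back gives $\mathbb ET\le\Delta_b+C(1+a)$.

The upper bound in (8), with $m\ge cb$, yields
$$
b\le L-\frac d2\log b+C(1+V+a)+C\,\frac{|Z|^2+(V+a)^2}b .
$$
Taking expectations gives $\mathbb ET\ge\Delta_b-C(1+a)^2$. ∎

### C. Proof of Proposition 5

*Part (a).* By (2), an alive string of length $k\ge2$ satisfies
$$
|Y_k-kf|=m|\hat g_k-f|\le C\sqrt{k(b+\log k)} .
$$
Suppose the current cycle is still alive after $r$ new observations, and let $Y'$ be their count vector. Applying the bound at both times gives
$$
|Y'-rf|\le C\sqrt{(n+r)\log(n+r)} .
$$
For $r\ge C'\sqrt{n\log n}$ with $C'$ large, the right side is at most $r|g-f|/2$. By Hoeffding's inequality, this event has probability at most $Ce^{-cr}$.

The current cycle thus ends after at most $C\sqrt{n\log n}$ observations on average. If it ends in a restart, Proposition 4 bounds the remaining mean delay by $Cb\le C\log n$.

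*Part (b).* Put $\sigma=\sqrt{\log n/n}$ and $\delta=\delta_a$. By Lemma A.2, $c\sigma\le|\delta|\le C\sigma$. Relabeling the bins permutes $\delta$ and leaves $W_a$ unchanged.

Under a uniformly random relabeling, $\xi=\langle g-f,\delta\rangle$ has mean zero and variance $|g-f|^2|\delta|^2/d$. Also $|\xi|\le|g-f||\delta|$. Hence one relabeling has $\xi\ge c_0\sigma$ and another has $\xi\le-c_0\sigma$, for a constant $c_0>0$. Choose the first if $W_a\le b/2$ and the second otherwise. We treat the first case; the second is identical with the signs reversed.

Let $r_*=\lfloor c_1b/\sigma\rfloor$, where $c_1$ is a small constant. Since $b\le\log n$, we have $r_*\le c_1n\sigma$. Each new observation changes $\delta$ by at most $C/n$. So, during the next $r_*$ steps, the increment of $W$ caused by a symbol $x$ is
$$
\delta(x)+O(c_1\sigma+\sigma^2).
$$
For small $c_1$ and large $n$, this is at least $\delta(x)-c_0\sigma/2$. The total movement of $W$ is at most $C\sigma r_*<b/2$, so $W$ does not reach $b$.

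Under $g$, the variables $\delta(X_i)/\sigma-c_0/2$ are i.i.d., bounded by $C$, and have mean at least $c_0/2$. Their partial sums stay nonnegative forever with probability at least $c$. Indeed, each variable exceeds $c_0/4$ with probability bounded below. Require this for a fixed large number of initial steps, and apply Hoeffding's inequality and a union bound to the rest.

On that event $W$ stays at or above $W_a>0$ for $r_*$ steps, so $T>r_*$. ∎

### D. Proof of Theorem 2

Let $n=\nu-1$. Then $\mathrm{CADD}_\nu$ is the mean of $\mathcal D(s)$ under the conditional law of the state at time $n$, given $\tau>n$.

In case (a), $A_n\le n\le(1-\epsilon)\nu^*$. By Proposition 3(a), the conditional second moment of $A_n$ is at most $C_\epsilon$. Proposition 4 gives $|\mathrm{CADD}_\nu-\Delta_b|\le C_\epsilon$, and Proposition 2 gives $\log\gamma=b+O(1)$. This proves (a).

In case (b), we have $n\ge(1+\epsilon/2)\nu^*\ge e^b$ if $\nu_0$ is large. The upper bound follows from Proposition 5(a). The conditional law of the state is invariant under relabeling of the bins, and each orbit has at most $N!$ elements. Propositions 3(b) and 5(b) therefore give
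$$
\mathbb P_\nu\Big(\tau-\nu+1>c\,b\sqrt{\nu/\log\nu}\ \Big|\ \tau\ge\nu\Big)\ge c .\tag{9}
$$
This proves the lower bound. Letting $\nu\to\infty$ with $b$ fixed gives the final assertion. ∎

### E. Proof of Theorem 3

Under $\mathbb P_\infty$, each cycle raises an alarm with probability at most $e^{-b}$. Hence $\mathbb E_\infty\tau_K\ge e^b$.

*Part (a).* The events $\{\tau_K>a\}$ and $\{\tau>a\}$ coincide for $a\le K$, and the age of the modified test is always below $K$. So (4), and with it Proposition 3(a), holds for the modified test at every time $n$. Its conditional mean age is thus at most $C_\epsilon$.

Let $\mathcal D_K(s)$ be its mean delay from a state $s$ of age $a<K$. Run both tests from $s$ on the same observations. They agree until the first forced restart, which requires $T>K-a$. Therefore
$$
\mathcal D_K(s)\le\mathcal D(s)+\mathbb P(T>K-a)\,\mathcal D_K(\emptyset),\tag{10}
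$$
where $\emptyset$ is the empty state.

From the empty state, Proposition 4 and Markov's inequality give $\mathbb P(T>K)\le C/b\le1/2$. So a fresh cycle of the modified test raises an alarm with positive probability, and $\mathcal D_K(\emptyset)$ is finite. Then (10) gives $\mathcal D_K(\emptyset)\le2\mathcal D(\emptyset)\le Cb$.

If $a\le K/2$, Markov's inequality bounds the last term of (10) by $C(b+a)b/K\le C(1+a)$. If $a>K/2$, that term is at most $Cb\le Ca$. In both cases $\mathcal D_K(s)\le\Delta_b+C(1+a)$. Averaging over the state proves (a).

*Part (b).* Take $\nu=\lceil(1+\epsilon/2)\nu^*\rceil$. For large $b$, the event in (9) is determined before time $K$, and until then the two tests agree. Hence (9) also holds for $\tau_K$. At this $\nu$, the quantity $b\sqrt{\nu/\log\nu}$ has order $\gamma^{1/2}\log^{3/2}\gamma$. ∎
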